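# Sufficient Richness for Stable Multi-Input Linear Systems: Exact Conditions, Excitation Thresholds, and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which bounded inputs make the state, or the state-input pair, of a stable reachable linear system persistently exciting (PE), in discrete and in continuous time. For $n$ states and $m\ge2$ inputs, Borghesi et al. showed that PE of a stack of input shifts or derivatives is sufficient, and that partial PE of degree $n$ (respectively, $n+m$) is necessary. We prove that the first condition describes exactly the inputs that work for every system, whereas an input may satisfy the second and work for none. For the state-input pair, the least degree of partial PE that guarantees one excited system is $(n+1)m-n+\lceil n/m\rceil$. For the state, it is $nm-n+\lceil n/m\rceil$ when $n>(m-1)^2$, and we give two-sided bounds for all $n$. If the non-exciting directions of the stack form a subspace, the necessary condition suffices for almost every system, provided that in the state-input case the input itself is PE. Finally, for systems of equal dimensions, one set of sufficiently rich inputs is never strictly contained in another, and we find exactly when this set determines the system up to similarity.

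**Index Terms.** Persistent excitation, partial excitation, sufficient richness, multi-input linear systems, input design.

## I. Introduction

Adaptive estimators converge exponentially when their regressor is persistently exciting (PE), that is, when it has a uniform amount of energy in every direction on every window of a fixed length [2], [3]. The regressor is usually the output of a dynamical system, so the designer can act on it only through an input. An input that makes the regressor PE is called sufficiently rich (SR). Data-driven control raises a parallel question for a rank condition on one finite record [10], which we call WPE, following [1]. We review the two lines of work separately.

*1) PE:* For single-input systems, the SR inputs are known [3], [5], and they are the same for all stable reachable systems of a given order [4, Thm. 1]. For several inputs, sufficient conditions appear in [6]–[8]. In particular, Green and Moore [7] test the input through the numerator of the transfer matrix, and Mareels and Gevers [8] test it through a bank of filters.

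The closest work is that of Borghesi, Baroncini, Carnevale, Bosso, and Notarstefano [1]. Let $\mathrm Q^n(u)$ be the stack of $n$ consecutive shifts of the input. For the state $x$ of a stable reachable system of order $n$, their Theorems 1–4 state that

$$\mathrm Q^n(u)\text{ is PE}\ \Longrightarrow\ x\text{ is PE}\ \Longrightarrow\ \mathrm Q^n(u)\text{ is partially PE of degree }n,\tag{1}$$

with analogues for $(x,u)$ and for smooth continuous-time inputs. With $m$ inputs, the two ends of (1) require $nm$ and $n$ excited directions. The description of the inputs that are SR for all multi-input systems is left open in [1]. A further difficulty is that the non-exciting directions of a signal need not form a subspace. Mejia Uzeda and Broucke [9] study this phenomenon and call a signal regular when they do.

*2) WPE:* The sufficient condition of Willems et al. [10] remains valid when the system order is replaced by the degree of the minimal polynomial [11]. On a finite record, the numerator test of [7] is sufficient but not necessary [12]. Necessity of the condition of [10] is treated in [13] for one input. Shakouri, van Waarde, and Camlibel [14] prove that this condition characterizes the inputs that work for all controllable systems. Versions with prior knowledge, and in continuous time and infinite dimension, are given in [15] and [16]. Weaker conditions that work for almost all single-input single-output systems and initial states are found in [17].

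*Contribution:* We determine what the conditions in (1), and the degrees of partial PE between them, guarantee. All results concern stable reachable systems and bounded inputs. They hold in both time domains, and no smoothness is required.

1. Theorem 1 replaces (1) with an equivalence and answers the question left open in [1]. It also shows that the order given by the minimal polynomial is optimal for *each* system.
2. Theorem 2 gives the least degree of partial PE that guarantees SR for at least one system. It is exact for $(x,u)$ in all dimensions, and for $x$ when $n>(m-1)^2$ or $n\le3$. For $x$ with $4\le n\le(m-1)^2$ we obtain only bounds.
3. Theorem 3 shows that, for inputs with a regular stack, the last implication in (1) can be reversed for almost every system.
4. Theorem 4 decides when the inputs that are SR for one system are SR for another of the same dimensions. This is the multi-input form of [4, Thm. 1].

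Part i) of Theorem 1 is the numerator test of [7], combined with the classical invariance of PE under stable minimum-phase filters. Part ii) is the infinite-horizon counterpart of [14]. To our knowledge, the optimality in part iii) and Theorems 2–4 have no counterpart in either line of work.

Section II sets up the problem, Section III states the results, and Section IV gives examples that can be checked by hand. The Appendix contains the proofs.

*Notation:* Signals are bounded functions on $\mathbb N$ in discrete time (DT), and bounded measurable functions on $[0,\infty)$ in continuous time (CT). In DT, integrals stand for sums. The space $\mathcal C_b^\infty$ consists of the smooth signals that are bounded together with each derivative. The stacks of the shifts and of the derivatives of orders $0,\dots,j-1$ are $\mathrm Q^j(u)$ and $\mathrm D^j(u)$.

We write $\mathcal P_j$ for the space of real $1\times m$ polynomial rows in $\zeta$ of degree less than $j$, with $\mathcal P_0=\{0\}$. A row is *primitive* if its entries have no common complex zero. Two nonzero rows are *parallel* if one is a rational multiple of the other. By Bézout's identity, a polynomial row parallel to a primitive row $q$ equals $hq$ for a polynomial $h$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

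## II. Preliminaries and Problem Setup

### A. Preliminaries

We treat two outputs together through an index $\iota$. In the *state case*, $\iota=0$ and $y=x$. In the *state-input case*, $\iota=1$ and $y=(x,u)$. We set

$$N=n+\iota,\qquad p=n+\iota m .$$

Let $s$ be the transfer-function variable, and define

$$\zeta=\frac1s\ \ \text{(DT)},\qquad \zeta=\frac{1-s}{1+s}\ \ \text{(CT)}.$$

In both domains, the ring $\mathcal R$ of stable proper real transfer functions consists of the rational functions of $\zeta$ without poles in $|\zeta|\le1$. Its units are the elements that also have no zeros there. For $g\in\mathcal R$, we denote by $gw$ the response of $g$ to $w$ from zero initial conditions.

Put $\theta=1$ if $\iota=1$. If $\iota=0$, put $\theta=\zeta$ in DT and $\theta=1+\zeta=2/(s+1)$ in CT. The input stack is

$$\mathrm S^j(u)=(\theta\zeta^{j-1}u,\dots,\theta\zeta u,\theta u).$$

### B. Persistency of Excitation and Sufficient Richness

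**Definition 1.** A signal $w$ is *PE* if there are $\alpha,T>0$ such that $\int_t^{t+T}ww^\top\ge\alpha I$ for all $t\ge0$. It is *partially PE (PPE) of degree $d$* if its image under some surjective linear map onto $\mathbb R^d$ is PE [1]. It is *regular* if $\{z:z^\top w\text{ is not PE}\}$ is a subspace [9].

**Definition 2.** A scalar signal $w$ is *silent along* a sequence $t_j\to\infty$ if $\int_{t_j-T}^{t_j+T}|w|^2\to0$ for every $T>0$.

The next lemma collects standard facts (cf. [3], [4]) in the form that we need.

**Lemma 1.**

i) A signal $w$ fails to be PE if and only if $z^\top w$ is silent along some sequence for some $z\ne0$.

ii) Silence along a given sequence is preserved by adding a signal that tends to zero, and by applying any $g\in\mathcal R$.

Consequently, $w$ is PE if and only if $z^\top w$ is PE for all $z\neq0$, and terms that tend to zero do not affect PE. For scalar $w$, PE of $gw$ implies PE of $w$, and the converse holds if $g$ is a unit.

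The proof is in Appendix VI-A. We measure the richness of an input by

$$\delta(u)=\text{the largest degree of PPE of }\mathrm S^N(u),\qquad 0\le\delta(u)\le Nm.$$

On the inputs considered in [1], our stack is equivalent to the stacks used there.

**Lemma 2.** In DT, $\mathrm S^j(u)$ is PE, PPE of degree $d$, or regular exactly when $\mathrm Q^j(u)$ is. In CT, the same holds with $\mathrm D^j(u)$ whenever $u\in\mathcal C_b^\infty$.

The proof is in Appendix VI-B.

**Definition 3.** An input $u$ *excites* a subspace $V\subseteq\mathcal P_j$ if $\theta wu$ is PE for every nonzero $w\in V$.

By Lemma 1, $\mathrm S^j(u)$ is PE if and only if $u$ excites $\mathcal P_j$. Likewise, $\delta(u)$ is the largest dimension of a subspace of $\mathcal P_N$ excited by $u$.

Let $\Gamma$ be the unit circle without the point $-1$. For $\lambda\in\Gamma$, let $e_\lambda(t)=\lambda^{-t}$ in DT and $e_\lambda(t)=\exp\big(t\frac{1-\lambda}{1+\lambda}\big)$ in CT. A *multisine* is an input

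$$v=\sum_{\lambda\in\Lambda}c_\lambda e_\lambda,\qquad c_{\bar\lambda}=\overline{c_\lambda}\in\mathbb C^m,$$

where the *spectrum* $\Lambda\subset\Gamma$ is finite and closed under conjugation. Zero coefficients are allowed. For $g\in\mathcal R^{1\times m}$, the steady state of $gv$ is $\sum g(\lambda)c_\lambda e_\lambda$. The $e_\lambda$ are linearly independent and have modulus one. Hence

$$gv\text{ is PE}\iff g(\lambda)c_\lambda\ne0\text{ for some }\lambda\in\Lambda.\tag{2}$$

Since $\theta$ has no zero on $\Gamma$, the multisine $v$ excites $V$ if and only if the map $w\mapsto(w(\lambda)c_\lambda)_{\lambda\in\Lambda}$ is injective on $V$.

### C. Problem Statement

Fix $n,m\ge1$, the index $\iota$, and the time domain. Let $\mathbb L$ be the class of systems

$$\Sigma:\qquad x_{t+1}=Ax_t+Bu_t\quad\text{or}\quad\dot x=Ax+Bu,$$

where $A\in\mathbb R^{n\times n}$ is Schur (respectively, Hurwitz), $B\in\mathbb R^{n\times m}$, and $(A,B)$ is reachable. Let $\Phi_\Sigma(s)$ be the transfer matrix from $u$ to $y$. Its rank over the rational functions is

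$$\rho=\operatorname{rank}B\ \text{ if }\iota=0,\qquad \rho=m\ \text{ if }\iota=1.$$

An input is *SR for $\Sigma$* if $y$ is PE. By stability and Lemma 1, this property does not depend on the initial state. We denote the set of SR inputs by $\Psi(\Sigma)$. Our aim is to describe these sets and their intersection, to find which values of $\delta(u)$ place $u$ in their union, and to compare them with one another.

## III. Main Results

### A. Exact Conditions

Associate with $\Sigma$ the pair $(F,G)=(A,B)$ in DT, and the pair

$$F=(I-A)^{-1}(I+A),\qquad G=(I-A)^{-1}B$$

in CT. This Cayley transform preserves reachability, the rank of the input matrix, and the degree of the minimal polynomial. In both domains, $\mathbb L$ is thus identified with the open set of reachable pairs $(F,G)$ with $F$ Schur.

For any pair $(F,G)$, stable or not, define $\chi=\det(I-\zeta F)$ and

$$H=(I-\zeta F)^{-1}G\ \ (\iota=0),\qquad H=\begin{bmatrix}\zeta(I-\zeta F)^{-1}G\\ I_m\end{bmatrix}\ \ (\iota=1),\qquad P=\chi H.$$

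The *numerator space* is

$$W(F,G)=\{z^\top P:z\in\mathbb R^p\}\subseteq\mathcal P_N .$$

It is invariant under similarity. We write $W_\Sigma$ when the pair comes from $\Sigma\in\mathbb L$.

The first of three lemmas describes this space. Its last part is an elementary case of Bertini's theorem.

**Lemma 3.** Let $(F,G)$ be reachable, let $k$ be the degree of the minimal polynomial of $F$, and let $\rho$ be the rank of $H$.

i) The space $W=W(F,G)$ has dimension $p$, and $k\rho\ge n$.

ii) If $\rho=1$, then $k=n$ and $W=\{hb:\deg h<N\}$ for a constant unit row $b$.

iii) If $\rho\ge2$, then $W=\nu\bar W$, where the polynomial $\nu$ divides $\chi$, $\bar W\subseteq\mathcal P_{k+\iota}$, and a generic element of $\bar W$ is primitive of degree $k+\iota-1$.

The second lemma provides a supply of systems. For distinct nonzero $a_1,\dots,a_n\in(-1,1)$ and $J\subseteq\{1,\dots,n\}$, put

$$\chi_J=\prod_{i\notin J}(1-a_i\zeta),\qquad E_0=\chi_\emptyset\mathcal P_\iota,\qquad E_i=\zeta^\iota\chi_{\{i\}}\mathcal P_1\quad(1\le i\le n).$$

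**Lemma 4.**

i) For every $J$, we have $E_0\oplus\bigoplus_{i\in J}E_i=\chi_J\mathcal P_{|J|+\iota}$.

ii) For any nonzero $w_i\in E_i$, $1\le i\le n$, the space $E_0+\operatorname{span}\{w_1,\dots,w_n\}$ equals $W_\Sigma$ for some $\Sigma\in\mathbb L$.

iii) Every nonzero $q\in\mathcal P_N$ belongs to $W_\Sigma$ for some $\Sigma\in\mathbb L$.

The third lemma provides a supply of inputs. Fix a real polynomial $\gamma$ of degree $N-1$ whose roots are distinct and lie in $\Gamma$. Conjugate pairs of roots, together with the root $1$ when $N-1$ is odd, give such a polynomial.

**Lemma 5.** Let $V\subseteq\mathcal P_N$ be a subspace and let $0\ne q\in\mathcal P_N$. Assume one of the following:

(a) no nonzero element of $V$ is parallel to $q$;

(b) $q=\gamma b$ for a constant unit row $b$, and $q\notin V$.

Then some multisine excites $V$ and satisfies $q(\lambda)c_\lambda=0$ for all $\lambda\in\Lambda$. It can be chosen so that $q(\lambda)\ne0$ on $\Lambda$, except at the roots of $\gamma$ in case (b), where $c_\lambda=b^\top$.

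Lemmas 3–5 are proved in Appendices VI-C to VI-E.

**Theorem 1 (Exact conditions).** Let $u$ be a bounded input.

i) For each $\Sigma\in\mathbb L$, the input $u$ is SR for $\Sigma$ if and only if it excites $W_\Sigma$.

ii) The input $u$ is SR for every $\Sigma\in\mathbb L$ if and only if $\mathrm S^N(u)$ is PE.

iii) Let $\Sigma\in\mathbb L$, and let $k$ be the degree of the minimal polynomial of $A$. If $\mathrm S^{k+\iota}(u)$ is PE, then $u$ is SR for $\Sigma$. For each $1\le j<k+\iota$, there is a multisine $v\notin\Psi(\Sigma)$ such that $\mathrm S^j(v)$ is PE.

The proof is in Appendix VI-G.

**Remark 1.** Since $W_\Sigma$ is a $p$-dimensional subspace of $\mathcal P_N$, part i) and Lemma 2 contain Theorems 1–4 of [1]. In particular, $\delta(u)\ge p$ is necessary for SR. Our proof does not use [1, Lemma 2], which fails as stated: for $w_t=(\sin t+\sin2t,\,0)$, the largest degrees of PPE of $\mathrm Q^2(w)$ and $\mathrm Q^3(w)$ are $2$ and $3$.

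**Remark 2.** It was conjectured in [13] that excitation of order one more than the controllability index suffices for $(x,u)$. A counterexample to the PE form of this statement is given in [1]. The controllability index never exceeds $k$, so part iii) shows that the PE form holds precisely for the systems whose index equals $k$.

### B. What Partial Excitation Guarantees

We now ask whether an input with many excited directions must be SR for some system. Define

$$d^\star=\min\{d:\text{ every input with }\delta(u)\ge d\text{ is SR for at least one }\Sigma\in\mathbb L\}.$$

If the necessary condition $\delta(u)\ge p$ described the union of the sets $\Psi(\Sigma)$, we would have $d^\star\le p$. The obstruction comes from inputs that change their behavior over longer and longer intervals. This device appears, with two alternating signals, in [9, Prop. 2]. We need it for a compact family.

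**Lemma 6.** Let $\mathcal V$ be a nonempty set of multisines with a common spectrum, whose coefficient vectors form a compact set. There is a bounded input $u$, belonging to $\mathcal C_b^\infty$ in CT, such that for every $g\in\mathcal R^{1\times m}$,

$$gu\text{ is PE}\iff gv\text{ is PE for all }v\in\mathcal V.$$

The proof is in Appendix VI-F.

**Theorem 2 (Excitation thresholds).** Let $m\ge2$.

i) In the state-input case, for every $n$,

$$d^\star=(n+1)m-n+\lceil n/m\rceil .$$

ii) In the state case, with $\beta(r)=r+\lceil n/r\rceil$ for integers $r$,

$$nm-n-m+\min_{1\le r\le m}\beta(r)\ \le\ d^\star\ \le\ nm-n-m+\min\{\beta(1),\beta(m)\}.\tag{3}$$

In particular, $d^\star=nm-n+\lceil n/m\rceil$ if $n>(m-1)^2$, and $d^\star=nm-m+1$ if $n\le3$.

iii) In both cases, some input with $\delta(u)=Nm-1$ is SR for no system in a nonempty open subset of $\mathbb L$.

In CT, the same statements hold if only inputs in $\mathcal C_b^\infty$ are admitted.

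The proof is in Appendix VI-H. The lower bounds are its main part, and they are obtained as follows.

1. We define a large subspace $V\subseteq\mathcal P_N$ by interpolation conditions at points where no stable system has a pole.
2. For each system, including those on the stability boundary, we find a multisine that excites $V$ but not the numerator space.
3. These multisines can be adjusted when the system is perturbed, and the normalized systems form a compact set. Lemma 6 then merges them into one input.

**Remark 3.** For $m\ge2$, Theorem 2 gives $d^\star>p$ in the state-input case. It does so in the state case whenever $n\ge2$, since then $\beta\ge3$ and $d^\star\ge(n-1)(m-1)+2$. In all these cases, some input satisfies the necessary condition of [1] and is SR for no system.

The situation changes when the stack is regular. By (2), this is the case for every multisine.

**Theorem 3 (Generic converse for regular inputs).** Let $\mathrm S^N(u)$ be regular. The following are equivalent:

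(a) $u$ is SR for some $\Sigma\in\mathbb L$;

(b) $\delta(u)\ge p$ and, in the state-input case, $u$ is PE;

(c) $u$ is SR for every $\Sigma\in\mathbb L$ outside the zero set of a nonzero polynomial in $(A,B)$.

The proof is in Appendix VI-I.

For the state case with $m\ge2$, the table lists the least value of $\delta(u)$ that guarantees each conclusion.

| $u$ is SR for | regular stack | arbitrary bounded input |
|---|---|---|
| some system | $n$ | $nm-n+\lceil n/m\rceil$ if $n>(m-1)^2$; see (3) otherwise |
| almost every system | $n$ | $nm$ |
| every system | $nm$ | $nm$ |

### C. Comparing the Sets of SR Signals

For $m=1$, all the sets $\Psi(\Sigma)$ coincide. For $m\ge2$, one might expect some systems to be easier to excite than others. In the sense of inclusion, this never happens.

**Theorem 4 (Rigidity).** For $\Sigma_1,\Sigma_2\in\mathbb L$, the following are equivalent:

(a) every multisine that is SR for $\Sigma_1$ is SR for $\Sigma_2$;

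(b) $\Psi(\Sigma_1)=\Psi(\Sigma_2)$;

(c) $\Phi_{\Sigma_2}=fM\Phi_{\Sigma_1}$ for a scalar real rational function $f$ and a constant invertible matrix $M$.

Moreover, $\Psi(\Sigma)$ determines $(A,B)$ within $\mathbb L$, up to similarity, if and only if every eigenvalue of $A$ has geometric multiplicity less than $\rho$.

The proof is in Appendix VI-J.

**Remark 4.** If $A$ is cyclic and $\operatorname{rank}B\ge2$, then the list of SR multisines identifies the system up to a change of state coordinates. When $m=1$, we have $W_\Sigma=\mathcal P_N$ for every $\Sigma$, so (c) always holds, in agreement with [4, Thm. 1].

## IV. Counterexamples

Both examples are in DT.

### A. Sufficient Condition

Consider the state case with $n=m=2$, $B=I$, and

$$A_1=0,\qquad A_2=\operatorname{diag}(0,\tfrac12),\qquad A_3=\tfrac12I .$$

Let $\sigma_t=\sin(\pi t/2)$. The input $u_t=(\sigma_{t+1},\,\sigma_{t+1}-\sigma_t/2)$ is PE, so it is SR for $\Sigma_1$. For $\Sigma_2$ it produces the solution $x_t=(\sigma_t,\sigma_t)$, which is not PE. Thus order one does not suffice for $\Sigma_2$, whose controllability index is one and whose minimal polynomial has degree two.

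The input $(\sigma_t,\sigma_t)$ is not SR for $\Sigma_1$. It is SR for $\Sigma_2$, because it amounts to driving the reachable single-input pair $(A_2,(1,1)^\top)$ with $\sigma$. Hence neither of $\Psi(\Sigma_1)$ and $\Psi(\Sigma_2)$ contains the other. On the other hand, $\Psi(\Sigma_1)=\Psi(\Sigma_3)$, with $f=s/(s-\frac12)$ in Theorem 4.

### B. Necessary Condition

Consider the state-input case with $n=1$ and $m=2$. After scaling the state, every system has the form $x_{t+1}=ax_t+bu_t$ with $|a|<1$ and $|b|=1$. Let $\sigma_t=1+\sin(\pi t/2)$, so that $(\sigma_t,\sigma_{t-1},\sigma_{t-2})$ is PE. Let $\mathcal V$ be the compact family

$$v_t=\begin{bmatrix}r\\ b\end{bmatrix}^{-1}\begin{bmatrix}\sigma_{t-1}\\ \sigma_t-a\sigma_{t-1}\end{bmatrix},\qquad |a|\le1,\quad |b|=1,\quad r=[\,1\ \ {\pm1}\,],\quad \left|\det\begin{bmatrix}r\\ b\end{bmatrix}\right|\ge1 .$$

Each $b$ admits a choice of sign, since the squares of the two determinants sum to $2$.

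For every member of $\mathcal V$, the vector $v_{t-1}$ is an invertible function of $(\sigma_{t-1},\sigma_{t-2})$, and the second component $v_{2,t}$ contains $\sigma_t$ with a nonzero coefficient. So $(v_{t-1},v_{2,t})$ is PE. However, the system $(a,b)$, driven by the corresponding member, has the solution $x_t=\sigma_{t-1}=rv_t$. So $(x,v)$ is not PE.

Lemma 6 now gives one input $u$ that is PE, has $\delta(u)\ge3=n+m$, and is SR for no system. This agrees with $d^\star=4$, and it shows that regularity cannot be dropped from Theorem 3.

For the dimensions $n=7$, $m=3$ used in the examples of [1], the necessary degree, the threshold $d^\star$, and the full degree are $10$, $20$, $24$ for $(x,u)$. For $x$ they are $7$, $17$, $21$.

## V. Conclusions

For stable reachable systems and bounded inputs, we have described the SR inputs of each system and those common to all systems. The necessary condition of [1], together with PE of the input in the state-input case, is generically sufficient when the stack is regular. Without regularity, it need not ensure that even one system is excited, and Theorem 2 quantifies the additional excitation required. For systems of equal dimensions, the sets of SR inputs are either equal or incomparable. The exact value of $d^\star$ in the state case remains open for those dimensions with $4\le n\le(m-1)^2$ in which the bounds (3) differ.

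## VI. Appendix

### A. Proof of Lemma 1

i) Silence of $z^\top w$ with $z\ne0$ contradicts the PE inequality. Conversely, suppose that $w$ is not PE. For each $j$ there are a unit vector $z_j$ and a time $t_j\ge j$ such that $\int_{t_j-j}^{t_j+j}|z_j^\top w|^2\le1/j$. Along a subsequence, $z_j\to z$ with $|z|=1$. Since $w$ is bounded, $z^\top w$ is silent along that subsequence.

ii) The first assertion is immediate. A filter $g\in\mathcal R$ acts as a constant gain plus a convolution with an exponentially decaying kernel $h$. For $t\ge L$,

$$|(h*w)(t)|\le\|h\|_2\Big(\int_{t-L}^t|w|^2\Big)^{1/2}+\|w\|_\infty\int_L^\infty|h| .$$

Take the supremum over $|t-t_j|\le T$, let $j\to\infty$, and then let $L\to\infty$. This shows that $h*w$ is silent, and hence so is $gw$. ∎

### B. Proof of Lemma 2

In DT, the two stacks differ by at most a one-step delay, which does not affect PE of any linear combination.

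In CT, the functions $\theta\zeta^i$, $0\le i<j$, form a basis of $\{r(s)/(s+1)^{j-\iota}:\deg r<j\}$. Hence, for some invertible $M$,

$$\mathrm S^j(u)-(s+1)^{-(j-\iota)}M\,\mathrm D^j(u)\to0 .$$

It therefore suffices to show that a scalar $w\in\mathcal C_b^\infty$ is PE if and only if $\tilde w=(s+1)^{-1}w\in\mathcal C_b^\infty$ is PE. One direction follows from Lemma 1.

For the other, let $\tilde w$ be silent along $(t_i)$. Since $\tilde w$ is Lipschitz, $\tilde w(t_i+\cdot)\to0$ locally uniformly. For every $\varepsilon>0$, Taylor's formula gives

$$|\tilde w'(t)|\le\frac{|\tilde w(t+\varepsilon)|+|\tilde w(t)|}{\varepsilon}+\frac\varepsilon2\|\tilde w''\|_\infty .$$

So $\tilde w'(t_i+\cdot)\to0$ locally uniformly as well, and $w=\tilde w'+\tilde w$ is silent. ∎

### C. Proof of Lemma 3

i) We have $(I-\zeta F)^{-1}G=\sum_{j\ge0}\zeta^jF^jG$, whose rows are independent over $\mathbb R$ by reachability. If $\iota=1$, evaluation at $\zeta=0$ shows that a relation among the rows of $H$ cannot involve the last $m$ rows. Thus $\dim W=p$. The matrix $[G,\dots,F^{k-1}G]$ has rank $n$, and $\operatorname{rank}G\le\rho$. Hence $k\rho\ge n$.

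ii) Part i) gives $k=n$. The rows of $G$, and of $I_m$ if $\iota=1$, are multiples of one unit row $b$. So $W\subseteq\{hb:\deg h<N\}$, and both spaces have dimension $N$.

iii) Write the minimal polynomial of $F$ as $\sum_{i=0}^k\mu_is^{k-i}$ with $\mu_0=1$, and put $\mu=\sum_{i=0}^k\mu_i\zeta^i$. Then $\nu=\chi/\mu$ is a polynomial, and

$$Y(\zeta):=\mu\,(I-\zeta F)^{-1}=\sum_{l=0}^{k-1}\zeta^l\sum_{i=0}^l\mu_iF^{l-i}.$$

A nonzero polynomial of degree less than $k$, evaluated at $F$, cannot annihilate $G$. Indeed, it would annihilate every $F^jG$ and would therefore vanish at $F$.

This observation applies to the coefficient of $\zeta^{k-1}$ in $Y$. It also applies to $Y(\lambda)$ for every $\lambda\in\mathbb C$, because $Y(0)=I$ and the coefficient of $F^{k-1}$ in $Y(\lambda)$ is $\lambda^{k-1}$. Hence $YG$ has degree $k-1$ and vanishes nowhere. Using $\mu(0)=1$ when $\iota=1$, we find that $\bar P=\mu H$ has degree $k+\iota-1$ and vanishes nowhere.

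Let $\bar W$ be the real row space of $\bar P$. Then $W=\nu\bar W$, and a generic element of $\bar W$ has degree $k+\iota-1$. Consider the algebraic set

$$Z=\{(z,\lambda)\in\mathbb C^p\times\mathbb C:z^\top\bar P(\lambda)=0\}.$$

The rank of $\bar P(\lambda)$ is at least one for every $\lambda$, and at least two for all but finitely many $\lambda$. Thus $\dim Z\le p-1$. The projection of $Z$ to $\mathbb C^p$ lies in the zero set of a nonzero polynomial, which cannot vanish on all of $\mathbb R^p$. Outside this zero set, $z^\top\bar P$ is primitive. ∎

### D. Proof of Lemma 4

i) Each summand lies in the right-hand side. For $i\in J$, evaluation at $1/a_i$ is injective on $E_i$ and vanishes on the other summands. So the sum is direct, and its dimension is $m(|J|+\iota)$, as required.

ii) Write $w_i=\zeta^\iota\chi_{\{i\}}b_i$ with $b_i\ne0$. Let $F=\operatorname{diag}(a_1,\dots,a_n)$, and let $G$ have rows $b_1,\dots,b_n$. Then $F$ is Schur, and the pair is reachable by the Hautus test. The first $n$ rows of $P$ are the $w_i$, and the remaining rows span $E_0$.

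iii) Choose the $a_i$ so that $q(1/a_i)\ne0$ for all $i$. Decompose $q$ according to i), with $J=\{1,\dots,n\}$. Its components in $E_1,\dots,E_n$ are nonzero, so ii) applies. ∎

### E. Proof of Lemma 5

In case (a), start with $\Lambda=\emptyset$. In case (b), start with the roots of $\gamma$ and set $c_\lambda=b^\top$ at each of them. Define

$$V_\Lambda=\{w\in V:w(\lambda)c_\lambda=0\text{ for all }\lambda\in\Lambda\}.$$

No nonzero element of $V_\Lambda$ is parallel to $q$. In case (a) this is the hypothesis. In case (b), such an element would be $hb$, where $\deg h\le N-1$ and $h$ vanishes at the $N-1$ roots of $\gamma$. It would then be a nonzero constant multiple of $q$, whereas $q\notin V$.

Suppose that $V_\Lambda$ contains some $w\ne0$. A $2\times2$ minor of the matrix with rows $q$ and $w$ is then a nonzero polynomial. Choose a nonreal $\lambda\in\Gamma\setminus\Lambda$ at which this minor does not vanish. Then $q(\lambda)\ne0$, and we can solve

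$$q(\lambda)c_\lambda=0,\qquad w(\lambda)c_\lambda=1.$$

Add $\lambda$ and $\bar\lambda$ to $\Lambda$, with conjugate coefficients. The space $V_\Lambda$ strictly decreases. After finitely many steps it is zero, and the resulting multisine excites $V$ by (2). ∎

### F. Proof of Lemma 6

Choose a sequence $v^0,v^1,\dots$ in $\mathcal V$ that has every element of $\mathcal V$ as a cluster point. Set $u=v^0$ on $[0,1]$, and $u=v^j$ on $I_j=[j^2+1,(j+1)^2]$ for $j\ge1$. This defines $u$ in DT. In CT, fill the gap $[j^2,j^2+1]$ with

$$u(t)=\big(1-\varphi(t-j^2)\big)v^{j-1}(t)+\varphi(t-j^2)v^j(t),$$

where $\varphi$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. By compactness, $u$ is bounded, and in CT it belongs to $\mathcal C_b^\infty$.

Let $t_i\in I_{j_i}$ be times whose distance from the endpoints of $I_{j_i}$ tends to infinity. Pass to a subsequence along which $v^{j_i}\to v=\sum c_\lambda e_\lambda\in\mathcal V$ and $e_\lambda(t_i)\to\omega_\lambda$, where $|\omega_\lambda|=1$. Since the impulse response of $g$ decays exponentially,

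$$(gu)(t_i+\tau)\to\sum_{\lambda\in\Lambda}g(\lambda)c_\lambda\,\omega_\lambda\,e_\lambda(\tau)$$

locally uniformly in $\tau$. By (2), along this subsequence,

$$gu\text{ is silent}\iff gv\text{ is not PE}.\tag{4}$$

Suppose that $gv$ is not PE for some $v\in\mathcal V$. Choose $j_i\to\infty$ with $v^{j_i}\to v$, and let $t_i$ be the midpoint of $I_{j_i}$. By (4), $gu$ is not PE.

Conversely, suppose that $gu$ is not PE. By Lemma 1, there are intervals whose lengths and left endpoints tend to infinity, and on which the energy of $gu$ tends to zero. The lengths of the $I_j$ tend to infinity, and the gaps have length one. So these intervals contain subintervals, of lengths tending to infinity, each of which lies in a single $I_j$. The signal $gu$ is silent along their midpoints, rounded in DT. By (4), $gv$ is not PE for some $v\in\mathcal V$. ∎

### G. Proof of Theorem 1

i) We claim that

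$$\Phi_\Sigma=\theta M_\Sigma H=\theta\chi^{-1}M_\Sigma P\tag{5}$$

for a constant invertible matrix $M_\Sigma$. In DT this holds with $M_\Sigma=I$. In CT,

$$(sI-A)^{-1}B=(1+\zeta)(I-\zeta F)^{-1}G=G+(I+F)\,\zeta(I-\zeta F)^{-1}G .$$

So we take $M_\Sigma=I$ if $\iota=0$, and $M_\Sigma=\begin{bmatrix}I+F&G\\0&I\end{bmatrix}$ if $\iota=1$. Since $F$ is Schur, $I+F$ is invertible and $\chi$ is a unit of $\mathcal R$.

The free response tends to zero. By Lemma 1, $z^\top y$ is therefore PE if and only if $\theta(z^\top M_\Sigma P)u$ is PE. As $z$ ranges over the nonzero vectors, $z^\top M_\Sigma P$ ranges over the nonzero elements of $W_\Sigma$.

ii) By Lemma 4 iii), the union of the spaces $W_\Sigma$ is $\mathcal P_N$. The claim follows from part i).

iii) By Lemma 3, $W_\Sigma\subseteq\nu\mathcal P_{k+\iota}$ for a unit $\nu$, with $\nu=1$ when $\rho=1$. Sufficiency follows from part i) and Lemma 1.

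For optimality, take $V=\mathcal P_{k+\iota-1}$. If $\rho\ge2$, choose $q=\nu\bar q\in W_\Sigma$ with $\bar q$ primitive of degree $k+\iota-1$. Every polynomial row parallel to $q$ has at least this degree, so Lemma 5(a) applies. If $\rho=1$, then $k+\iota=N$, and Lemma 5(b) applies to $q=\gamma b\in W_\Sigma$. In both cases we obtain a multisine that excites $V$ but not $W_\Sigma$. ∎

### H. Proof of Theorem 2

*I) Upper bounds.* Put $j=\lceil n/m\rceil+\iota$. Suppose that $\delta(u)\ge Nm-n+\lceil n/m\rceil$. Then $u$ excites a subspace $V\subseteq\mathcal P_N$ of codimension at most $N-j$.

For $0\ne q\in\mathcal P_j$, the subspace $\{hq:\deg h\le N-j\}$ of $\mathcal P_N$ has dimension $N-j+1$, so it meets $V$ nontrivially. Thus $\theta hqu$ is PE for some polynomial $h$, and $\theta qu$ is PE by Lemma 1. Hence $u$ excites $\mathcal P_j$.

Let $(F,G)$ consist of at most $m$ delay chains of total length $n$, each of length at most $\lceil n/m\rceil$ and each fed by its own input. This pair is reachable, and $F^{\lceil n/m\rceil}=0$. By Theorem 1 iii), $u$ is SR for the corresponding system. This proves the upper bound in i), and the bound involving $\beta(m)$ in (3).

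Now let $\iota=0$ and $\delta(u)\ge nm-m+1$. Then $u$ excites a subspace $V$ of codimension less than $m$. It contains a nonzero element of each $m$-dimensional space $E_i$, $1\le i\le n$. By Lemma 4 ii), it contains some $W_\Sigma$. This proves the bound involving $\beta(1)$.

*II) The subspace for the lower bounds.* Put

$$\ell=n+m+1-\beta(m)\ \ (\iota=1),\qquad \ell=n+m+1-\min_{1\le r\le m}\beta(r)\ \ (\iota=0).$$

Note that $\ell\ge m$ when $\iota=0$, because $\beta(1)=n+1$. Choose distinct $\alpha_1,\dots,\alpha_\ell\in(0,1)$, and let $\xi_i=(1,\alpha_i,\dots,\alpha_i^{m-1})^\top$. Any $m$ or fewer of these vectors are independent. Define

$$V=\{w\in\mathcal P_N:w(\alpha_i)\xi_i=0,\ i=1,\dots,\ell\}.$$

We shall construct an input that excites $V$ and no $W_\Sigma$. Since $\dim V\ge Nm-\ell$, this gives $d^\star\ge Nm-\ell+1$, which is the lower bound in both i) and (3).

*III) A compact set of systems.* Let $\mathcal K$ be the set of pairs $(F,G)$ such that the eigenvalues of $F$ lie in the closed unit disc and $R=[G,FG,\dots,F^{n-1}G]$ satisfies $RR^\top=I$. All these pairs are reachable, and $\mathcal K$ is closed.

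On $\mathcal K$, the matrix $R$ and the coefficients of the characteristic polynomial of $F$ are bounded. By the Cayley–Hamilton theorem, $F^nG$ is bounded. Hence so are $FR$ and $F=(FR)R^\top$. Thus $\mathcal K$ is compact. Every reachable pair with $F$ Schur is similar to a pair in $\mathcal K$, through the transformation $(RR^\top)^{-1/2}$.

*IV) For each $(F_0,G_0)\in\mathcal K$, Lemma 5 applies to $V$ and some $q_0\in W(F_0,G_0)$.* Let $k$ and $\rho$ be as in Lemma 3. The matrices $I-\alpha_iF_0$ are invertible, because $0<\alpha_i<1$.

Suppose first that $\rho\ge2$. If $\iota=1$, then $P(\alpha_i)\xi_i\ne0$ for all $i$. If $\iota=0$, then $P(\alpha_i)\xi_i=0$ only when $\xi_i\in\ker G_0$. In either case, at most $m-\rho$ of the vectors $P(\alpha_i)\xi_i$ vanish.

By Lemma 3, a generic $q_0=\nu\bar q\in W(F_0,G_0)$ therefore has two properties. The row $\bar q$ is primitive of degree $k+\iota-1$, and $\bar q(\alpha_i)\xi_i\ne0$ for at least $\ell-m+\rho$ indices. A nonzero $w\in V$ parallel to $q_0$ would be $h\bar q$, with $h(\alpha_i)=0$ at all these indices. Since $k\ge\lceil n/\rho\rceil$,

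$$\deg w\ \ge\ (\ell-m+\rho)+(k+\iota-1)\ \ge\ \ell-m-1+\beta(\rho)+\iota\ \ge\ N .$$

The last inequality uses the definition of $\ell$, and the fact that $\rho=m$ when $\iota=1$. This contradicts $w\in\mathcal P_N$. So case (a) of Lemma 5 holds.

Suppose next that $\rho=1$. Since $m\ge2$, we have $\iota=0$. Take $q_0=\gamma b$, with $b$ as in Lemma 3 ii). Since $\ell\ge m$, some $b\xi_i$ is nonzero. Also $\gamma(\alpha_i)\ne0$. Hence $q_0\notin V$, and case (b) holds.

*V) Perturbation of the system.* Let $\Lambda$ and $(c_\lambda)$ be given by Lemma 5 for $V$ and $q_0$. For $(F,G)$ near $(F_0,G_0)$, we choose a nonzero $q\in W(F,G)$ that depends continuously on the pair and equals $q_0$ at $(F_0,G_0)$.

In case (a), write $q_0=z^\top P(F_0,G_0)$ and take $q=z^\top P(F,G)$. In case (b), the $n$ entries of $P(F_0,G_0)b^\top$ form a basis of the scalar polynomials of degree less than $n$. The same is true of $P(F,G)b^\top$ for nearby pairs. We take the unique $q\in W(F,G)$ with $qb^\top=\gamma$.

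At each $\lambda\in\Lambda$ with $q_0(\lambda)\ne0$, replace $c_\lambda$ by

$$c_\lambda(F,G)=c_\lambda-\frac{q(\lambda)^*\,q(\lambda)c_\lambda}{|q(\lambda)|^2}.$$

At the roots of $\gamma$ in case (b), keep $c_\lambda(F,G)=b^\top$. The new coefficients are conjugate symmetric, depend continuously on $(F,G)$, and agree with the old ones at $(F_0,G_0)$. They satisfy $q(\lambda)c_\lambda(F,G)=0$ on $\Lambda$.

The resulting multisine $v^{F,G}$ therefore does not excite $W(F,G)$. It does excite $V$ for all pairs in a sufficiently small compact neighborhood of $(F_0,G_0)$, because injectivity of a linear map is an open condition.

*VI) One input for all systems.* Cover $\mathcal K$ by finitely many of these neighborhoods, and let $\mathcal V$ consist of all the associated multisines $v^{F,G}$. With the union of the finitely many spectra as a common spectrum, $\mathcal V$ is compact. Every member of $\mathcal V$ excites $V$. For each $\Sigma\in\mathbb L$, some member fails to excite $W_\Sigma$.

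The input given by Lemma 6 thus excites $V$ and no $W_\Sigma$. By Theorem 1, it is SR for no system. This proves the lower bounds.

*VII) Cases of equality in (3).* If $n\ge m(m-1)$ and $r<m$, then $n\ge rm$. Hence $r+n/r\ge m+n/m$, and $\beta(r)\ge\beta(m)$.

If $(m-1)^2<n\le m(m-1)$, then $\beta(m)\le2m-1$, while $\beta(r)\ge2\sqrt n>2m-2$ for every $r$. Again $\beta(m)$ is the minimum.

If $n\le3$, then $\beta(r)\ge2\sqrt n>n$ for every $r$, so $\beta(1)=n+1$ is the minimum.

*VIII) Proof of iii).* The row $q_0=[\,1\ \ \zeta^{N-1}\ \ 0\ \cdots\ 0\,]$ is primitive of degree $N-1$. The only rows of $\mathcal P_N$ parallel to it are its constant multiples. So Lemma 5(a) applies to $q_0$ and any hyperplane $V\subset\mathcal P_N$ that does not contain $q_0$.

By Lemma 4 iii), $q_0\in W_{\Sigma_0}$ for some $\Sigma_0\in\mathbb L$. Step V and Lemma 6 give an input that excites $V$ and is SR for no system near $\Sigma_0$. It has $\delta(u)\ge Nm-1$, and equality holds by Theorem 1 ii).

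In CT, the inputs constructed in Steps VI and VIII belong to $\mathcal C_b^\infty$, which proves the last assertion. ∎

### I. Proof of Theorem 3

Theorem 1 i) gives (a)$\Rightarrow$(b), since $\dim W_\Sigma=p$ and PE of $(x,u)$ implies PE of $u$. The implication (c)$\Rightarrow$(a) holds because $\mathbb L$ is a nonempty open set.

For (b)$\Rightarrow$(c), we use Rado's theorem [18]: finite-dimensional subspaces $U_1,\dots,U_n$ of a vector space contain linearly independent vectors $w_i\in U_i$ if and only if $\dim\sum_{i\in J}U_i\ge|J|$ for every $J$.

*I) The number of excited directions is concave in the order.* By regularity,

$$K=\{w\in\mathcal P_N:\theta wu\text{ is not PE}\}$$

is a subspace, and $u$ excites $V\subseteq\mathcal P_N$ if and only if $V\cap K=\{0\}$. For $0\le j\le N$, let $r_j=jm-\dim(K\cap\mathcal P_j)$. Then $r_N=\delta(u)$.

For $j<N$, let $L_j$ be the space of the coefficients of $\zeta^j$ in the elements of $K\cap\mathcal P_{j+1}$. Then $r_{j+1}-r_j=m-\dim L_j$. By Lemma 1, $\zeta(K\cap\mathcal P_{N-1})\subseteq K$, so $L_j\subseteq L_{j+1}$ for $j\le N-2$. Thus $(r_j)$ is concave. Condition (b) says that $r_\iota=\iota m$ and $r_{n+\iota}\ge\iota m+n$. By concavity,

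$$r_{j+\iota}\ge\iota m+j,\qquad0\le j\le n.\tag{6}$$

*II) One system is excited.* Each $\chi_J$ is a unit. So, for $w\in\mathcal P_{|J|+\iota}$, we have $\chi_Jw\in K$ if and only if $w\in K$. By Lemma 4 i), the image of $E_0+\sum_{i\in J}E_i$ in $\mathcal P_N/K$ therefore has dimension $r_{|J|+\iota}$.

Taking $J=\emptyset$ shows that $E_0\cap K=\{0\}$. By (6), the images of $E_1,\dots,E_n$ in $\mathcal P_N/(K+E_0)$ satisfy Rado's condition. Hence there are $w_i\in E_i$ that are independent modulo $K+E_0$. Lemma 4 ii) gives a system $\Sigma$ with $W_\Sigma\cap K=\{0\}$.

*III) A generic system is excited.* Express the $p$ rows of $P(F,G)$ in a basis of $\mathcal P_N/K$. The $p\times p$ minors of the resulting matrix are polynomials in $(F,G)$, and by Step II one of them is not identically zero. Wherever this minor is nonzero in $\mathbb L$, the input is SR by Theorem 1. In CT, multiplying the minor by a power of $\det(I-A)$ turns it into a nonzero polynomial in $(A,B)$. ∎

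### J. Proof of Theorem 4

Subscripts $1$ and $2$ refer to the two systems. By (5), condition (c) holds if and only if $W_2$ is a scalar rational multiple of $W_1$. The implication (b)$\Rightarrow$(a) is trivial.

*I) (c) implies (b).* By (5), $H_2=fM'H_1$ for an invertible $M'$. Both $H_1$ and $H_2$ are finite and nonzero at every point of $|\zeta|\le1$. So $f$ has neither zeros nor poles there. Thus $W_2=(f\chi_2/\chi_1)W_1$, where the factor is a unit. Lemma 1 and Theorem 1 give (b).

*II) (a) implies (c) when $\rho_2\ge2$.* Every nonzero $q\in W_2$ is parallel to a nonzero element of $W_1$. Otherwise Lemma 5(a), with $V=W_1$, would contradict (a). Since $W_2$ contains two rows that are not parallel, so does $W_1$, and $\rho_1\ge2$. Let $\bar W_1$ and $\bar W_2$ be as in Lemma 3 iii).

Let $S$ be the set of nonzero $w\in\bar W_1$ that are parallel to a primitive element of $\bar W_2$. Parallel primitive rows differ by a constant factor. So each $w\in S$ determines a unique primitive row $\pi(w)\in\bar W_2$ that is parallel to $w$, has the same Euclidean coefficient norm, and has a positive first nonzero coefficient in a fixed ordering.

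The set $S$ and the map $\pi$ are semialgebraic. The set $\pi(S)\cup(-\pi(S))$ contains every primitive element of $\bar W_2$, so it has dimension $p$ by Lemma 3. Semialgebraic maps do not increase dimension, and a semialgebraic subset of $\mathbb R^p$ of dimension $p$ has an interior point [19, Sec. 2.8]. Therefore $S$ contains a nonempty open subset of $\bar W_1$.

By Lemma 3, this set contains a smaller nonempty open set consisting of primitive rows. Each such row $w$ equals $\pm\pi(w)$, and so it lies in $\bar W_2$. Hence $\bar W_1\subseteq\bar W_2$. The dimensions agree, so $\bar W_1=\bar W_2$, which gives (c).

*III) (a) implies (c) when $\rho_2=1$.* If $m=1$, both spaces equal $\mathcal P_N$. Otherwise $\iota=0$ and $W_2=\{hb:\deg h<n\}$. By Lemma 5(b) and assumption (a), $\gamma b\in W_1$. Substituting $\zeta=1/\sigma$, for an indeterminate $\sigma$, we obtain a vector $z$ such that

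$$z^\top(\sigma I-F_1)^{-1}G_1=\frac{\sigma^{n-1}\gamma(1/\sigma)}{\det(\sigma I-F_1)}\,b .$$

The numerator has its zeros on the unit circle, and the denominator has its zeros inside it. The right-hand side thus has McMillan degree $n$, so $(z^\top,F_1)$ is observable.

If $b\xi=0$, the identity gives $z^\top F_1^jG_1\xi=0$ for all $j$, and hence $G_1\xi=0$. So the rows of $G_1$ are multiples of $b$, and $W_1\subseteq W_2$. Equality follows by dimension.

*IV) Uniqueness when all multiplicities are less than $\rho$.* Assume (c), so that $\rho_1=\rho_2=\rho$. There are constant matrices $C$, $D$, $E$, with $\operatorname{rank}E=\rho$, such that

$$f^{-1}E=D+C(sI-A_1)^{-1}B_1.\tag{7}$$

If $\iota=1$, this is given by the last $m$ rows of (c), with $E=I_m$. If $\iota=0$, multiplying (c) by $f^{-1}(sI-A_2)$ gives (7) with $E=B_2$, $D=MB_1$, and $C=MA_1-A_2M$.

Suppose that $f$ is not constant. By (7), $f^{-1}$ is proper, so it has a pole $\lambda\in\mathbb C$ of some order $j\ge1$. This pole is an eigenvalue of $A_1$. Let $\Pi$ be its spectral projector, and put $L=C(A_1-\lambda I)^{j-1}\Pi$.

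Comparing Laurent coefficients in (7), we find that $LB_1$ is a nonzero multiple of $E$, and that $L(A_1-\lambda I)^iB_1=0$ for all $i\ge1$. By reachability, $L(A_1-\lambda I)=0$. Since $\operatorname{rank}L\ge\rho$, the eigenvalue $\lambda$ has geometric multiplicity at least $\rho$.

Thus, if all geometric multiplicities of $A_1$ are less than $\rho$, then $f$ is constant. The first $n$ rows of (c), together with strict properness, give

$$(sI-A_2)^{-1}B_2=M_0(sI-A_1)^{-1}B_1$$

for a constant $M_0$. So $A_2^iB_2=M_0A_1^iB_1$ for all $i\ge0$. By reachability of the two pairs, $M_0$ is invertible, $A_2M_0=M_0A_1$, and $B_2=M_0B_1$.

*V) Non-uniqueness otherwise.* Suppose that $L\in\mathbb C^{\rho\times n}$ has independent rows and $LA=\lambda L$. By the Hautus test, $\operatorname{rank}LB=\rho$. Since $\operatorname{rank}B\le\rho$, it follows that $\operatorname{rank}B=\rho$ and $B=XLB$ for some complex matrix $X$. Put

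$$\Delta=XL+\overline{XL},\qquad h=\frac1{s-\lambda}+\frac1{s-\bar\lambda}.$$

Then $\Delta(sI-A)^{-1}B=hB$. For small real $\varepsilon\ne0$, the pair $(A+\varepsilon\Delta,B)$ is stable and reachable, and

$$(sI-A-\varepsilon\Delta)^{-1}B=f\,(sI-A)^{-1}B,\qquad f=\frac1{1-\varepsilon h}.$$

This is (c) when $\iota=0$. When $\iota=1$, the matrix $B$ has a left inverse $B^+$, and the identity

$$I_m=f\big(I_m-\varepsilon B^+\Delta(sI-A)^{-1}B\big)$$

supplies the remaining rows of (c), with a block triangular invertible $M$. So the two systems have the same SR inputs.

If they were similar, we would have $f(sI-A)^{-1}B=M_0(sI-A)^{-1}B$ for a constant $M_0$. Then $f(s)$ would be an eigenvalue of $M_0$ for all but finitely many $s$. This is impossible, because $f$ is a nonconstant rational function. ∎
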